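# A Zero–One Law for Representing Trees in Hadamard Manifolds and Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative curvature is the usual reason for embedding hierarchies in non-Euclidean spaces. We determine how much it can improve the distortion of trees. Every Hadamard manifold, and more generally every finite-dimensional complete CAT(0) space, satisfies a **zero–one law**. Either all finite weighted trees embed in it with distortion arbitrarily close to 1, or on every tree it is no better than Hilbert space, up to a factor depending only on the space. In infinite dimension the same law holds with $\sqrt2$ in place of 1, and $\sqrt2$ is optimal. We then treat cone embeddings over a Euclidean base: 1) the metric cone embeds in Hilbert space with distortion at most $\sqrt3$, for every curvature parameter and however often the construction is iterated, and 2) for every continuous nondecreasing profile, we compute the Euclidean distortion of the corresponding cone up to universal constants and decide whether it represents all trees.

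&nbsp;

Hierarchical data are often embedded in curved spaces. The standard justification is a pair of theorems. Every finite tree embeds almost isometrically in the hyperbolic plane (Sarkar, 2011), whereas the binary tree of depth $n$ needs distortion of order $\sqrt{\log n}$ in Hilbert space (Bourgain, 1986).

Takehara and Kobayashi (2021) observed that hyperbolic space has no preferred origin from which to measure the level of a node. They proposed to add one height coordinate to a pretrained embedding and to use the resulting metric cone. They argued that the cone is also suited to trees, because its curvature is negative and can be tuned.

This proposal raises two problems.

The first concerns nonpositive curvature in general. Once homogeneity is given up, curvature may vary freely with position, direction and scale. One would expect a whole range of intermediate geometries that hold trees better than Euclidean space and worse than hyperbolic space. Among general metric spaces, such a range exists (Mendel and Naor, 2013).

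The second concerns the cone itself. Its curvature is unbounded near the apex, but this does not tell us whether the height coordinate represents anything that a Euclidean embedding cannot.

In this paper, we solve both problems in terms of distortion.

First, we show that finite-dimensional Hadamard spaces have no intermediate behavior. If such a space embeds binary trees with distortion $o(\sqrt{\log n})$, even along a subsequence, then it satisfies the full conclusion of Sarkar's theorem. We assume no symmetry, lower curvature bound, smoothness or local compactness. For arbitrary Hadamard spaces the conclusion holds with the sharp constant $\sqrt2$.

Second, we show that the metric cone over a Euclidean base lies on the Euclidean side of this law. We characterize the monotone profiles that move it to the other side. One of them retains an intrinsic height.

Section 1 reviews earlier work. Section 2 states the results, Section 3 applies them to examples, and Section 4 discusses what remains open. The proofs are in the appendices.

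## 1 Related Work

### 1.1 Non-Euclidean Models

Poincaré embedding (Nickel and Kiela, 2017) learns hierarchies in hyperbolic space, and Sala et al. (2018) analyze its distortion, dimension and precision. Cone embedding builds on the use of metric cones in statistics by Kobayashi and Wynn (2020). These works study particular geometries. Our main theorem applies to all nonpositively curved ones at once.

### 1.2 Dichotomies for Trees

By Bourgain (1986), a Banach space either contains all binary trees almost isometrically or distorts them by a power of $\log n$. Matoušek (1999) gave another proof of the lower bound using nearly geodesic forks.

Lee, Naor and Peres (2009) introduced Markov convexity. They proved that a metric tree either is Markov 2-convex or contains all binary trees almost isometrically. Their Problem 2 asks whether, in any metric space, failure of Markov convexity for every exponent forces such trees. Mendel and Naor (2013) answered this negatively. They also constructed spaces in which the distortion of binary trees grows arbitrarily slowly. Gartland, Randrianantoanina and Randrianarivony (2026) proved that for lamplighter spaces Markov 2-convexity is equivalent to the absence of uniformly embedded binary trees.

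We answer the question positively for finite-dimensional Hadamard spaces, and failure at the exponent 2 already suffices. For general Hadamard spaces, we determine the constant that must replace 1.

### 1.3 Cones and Barycenters

Mendel and Naor (2015) studied the bi-Lipschitz geometry of cones and embedded the cone over $L_1$ in $L_1$. Our bound for the metric cone uses the same idea of extending a bounded embedding radially. The new point is that no loss accumulates under iteration. Our main tool for general spaces is the conditional barycenter of Sturm (2002, 2003).

## 2 Methods

### 2.1 Distortion in Non-Euclidean Spaces

A map $F:M\to X$ has distortion at most $K$ if, for some $\lambda>0$,
$$\lambda\, d(u,v)\le d(Fu,Fv)\le K\lambda\, d(u,v)\qquad(u,v\in M).$$
Let $c_X(M)$ be the infimum of such $K$ over all maps. We write $c_2(M)$ when the target is a Hilbert space. We write $Y\prec X$ if $c_X(M)=1$ for every finite $M\subset Y$. Products carry the $\ell_2$ metric, and $\lesssim$ and $\asymp$ hide universal constants.

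Let $B_n$ be the complete binary tree of depth $n$, and put
$$\tau(X)=\sup_T c_X(T)=\sup_n c_X(B_n),$$
where $T$ ranges over the vertex sets of finite weighted trees. The two suprema agree. Indeed, one can scale and round the edge lengths of $T$ to large integers and replace each vertex by a comparatively small binary tree.

A *Hadamard space* is a complete CAT(0) space. Its dimension means the geometric dimension of Kleiner (1999). For Hadamard manifolds (complete, simply connected, with sectional curvature at most 0), this is the usual dimension.

Let $x_t$ be the image in $X$ of a Markov chain with a fixed initial state. Let $\tilde x_t(s)$ be the image of a copy that agrees with the chain up to time $\max(s,0)$ and then evolves independently. The constant $\Pi(X)$ is the least $\Pi$ such that
$$\sum_{k=0}^q\sum_{t=1}^{2^q}4^{-k}\,\mathbb E\,d\big(x_t,\tilde x_t(t-2^k)\big)^2\le\Pi^2\sum_{t=1}^{2^q}\mathbb E\,d(x_t,x_{t-1})^2\tag{1}$$
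always holds. The space is *Markov 2-convex* if $\Pi(X)<\infty$.

### 2.2 Representability of Trees

**Theorem 1.** *Every Hadamard space $X$ satisfies exactly one of the following.*

*(a) $\tau(X)=1$.*

*(b) $1<\tau(X)\le\sqrt2$. In this case $\ell_2\prec X$, and $X$ has infinite dimension.*

*(c) $X$ is Markov 2-convex. In this case every finite weighted tree $T$ satisfies*
$$c_X(T)\gtrsim \frac{c_2(T)}{1+\Pi(X)}.$$

*Moreover, there is a Hadamard space with $\tau(X)=\sqrt2$.*

**Corollary 2 (zero–one law).** *Let $X$ be a finite-dimensional Hadamard space, for example a Hadamard manifold. Either $c_X(T)=1$ for all finite weighted trees, or there is $K_X<\infty$ such that $c_X(T)\ge c_2(T)/K_X$ for all of them.*

In case (c), $c_X(B_n)$ grows at least like $\sqrt{\log n}$. Hilbert space shows that this rate is sharp.

The proof is uniform in $X$. If $c_X(B_n)>\sqrt2+\varepsilon$ for a single $n$, then $\Pi(X)$ is bounded in terms of $n$ and $\varepsilon$ alone. Also, (1) passes to finite products, so combining finitely many spaces of type (c) again gives type (c).

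The difficulty is that a violation of (1) may come from forks that are arbitrarily thin compared with their length. We replace the moving point by barycentric predictions of its future position. This removes the common forward motion and leaves forks of angle at least $\pi/2$. If almost isometric trees are still missing, a second use of barycenters splits off a Euclidean line while keeping the trees. In finite dimension this cannot be repeated indefinitely.

### 2.3 Metric Cone

For a metric space $Z$ and $\beta>0$, the metric cone $\mathrm{Cone}_\beta(Z)$ is $Z\times[0,1]$ with $Z\times\{0\}$ collapsed to a point. Its distance is
$$d\big((x,s),(y,t)\big)=\beta\sqrt{s^2+t^2-2st\cos\big(\pi\min(d_Z(x,y)/\beta,1)\big)}.$$

**Theorem 3.** *For every metric space $Z$ and every $\beta>0$,*
$$c_2(\mathrm{Cone}_\beta(Z))\le\max\{\sqrt3,\ c_2(Z)\}.$$
*Consequently, every space obtained from Euclidean spaces by finitely many metric cones and products has $c_2\le\sqrt3$.*

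Thus any finite metric that embeds in such a space with distortion $K$ has a Euclidean embedding with distortion $\sqrt3K$, possibly in higher dimension.

### 2.4 Variable Profile

Let $Z$ be a length space, $H\subset\mathbb R$ an interval of heights, and $f:H\to(0,\infty)$ a continuous nondecreasing *profile*. The cone $H\times_fZ$ has length element $dt^2+f(t)^2ds_Z^2$. Apart from its apex, the metric cone is the case $H=(0,\beta]$, $f(t)=\pi t/\beta$.

Call $[a,b]\subset H$ *doubling* if $f(b)\ge2f(a)$. For a compact interval $I\subset H$, let $\mathcal D(I)$ consist of $I$ and all intervals obtained from it by repeated bisection. Define
$$\Lambda(f)=\sup_I\frac1{|I|}\sum_{Q\in\mathcal D(I)\text{ doubling}}|Q|.$$
This is the largest average number of scales at which the profile doubles.

**Theorem 4.** *Let $f$ be a continuous nondecreasing profile, and let $d\ge1$.*

*(a) For every length space $Z$, we have $c_2(H\times_fZ)\lesssim c_2(Z)+\sqrt{\Lambda(f)}$.*

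*(b) We have $c_2(H\times_f\mathbb R^d)\asymp\sqrt{1+\Lambda(f)}$.*

*(c) If $\Lambda(f)=\infty$, then $\tau(H\times_f\mathbb R^d)=1$.*

For these cones over $\mathbb R^d$, the zero–one law therefore takes a stronger form and needs no curvature assumption. Either all trees embed almost isometrically, or the entire cone is bi-Lipschitz equivalent to a subset of Hilbert space.

## 3 Examples

The following table lists cones over $\mathbb R^d$.

| Space | Profile | Euclidean distortion | $\tau$ |
|---|---|---|---|
| Metric cone | $\pi t/\beta$ on $(0,\beta]$ | at most $\sqrt3$ | $\infty$ |
| Power cone, $\alpha\ge1$ | $t^\alpha$ on $(0,1]$ | $\asymp\sqrt{\log(2+\alpha)}$ | $\infty$ |
| Hyperbolic space | $e^t$ on $\mathbb R$ | $\infty$ | $1$ |
| Cusp | $e^{-1/t}$ on $(0,1/2]$ | $\infty$ | $1$ |

For the power cone, $[a,a+\ell]$ is doubling if $a\le\alpha\ell$, and only if $a\le2\alpha\ell$. Each generation of $\mathcal D(I)$ thus has at most $2\alpha+1$ doubling intervals. Together with the choice $I=[1/2,1]$, this gives $\Lambda\asymp\log(2+\alpha)$.

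For the cusp, every subinterval of $[a,2a]$ of length at least $4a^2$ is doubling, so $\Lambda=\infty$. Its completion adds one apex, which is the only point with no compact neighborhood. The height is the distance from the apex, so every surjective isometry preserves it. The cusp therefore has both an intrinsic origin and the tree capacity of hyperbolic space.

## 4 Discussion and Future Works

We have shown that 1) finite-dimensional Hadamard spaces obey a zero–one law for trees, 2) the optimal constant in infinite dimension is $\sqrt2$, and 3) the number $\Lambda(f)$ decides on which side a monotone cone over a Euclidean base falls.

These results concern distortion, and the Euclidean competitor has unrestricted dimension. They do not contradict gains in ranking accuracy at a fixed dimension. The tree embeddings in Theorem 4(c) also choose the base points as well as the heights.

We do not know whether $\tau(X)$ can lie strictly between 1 and $\sqrt2$. We also do not know the optimal bound on $\Pi(X)$ in terms of the first depth at which binary trees fail to embed well.

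## A Barycentric Prediction in a Hadamard Space

Geodesics have constant speed. In a Hadamard space, a geodesic $\gamma$ defined on $[0,1]$ satisfies
$$d(w,\gamma(\lambda))^2\le(1-\lambda)d(w,\gamma(0))^2+\lambda d(w,\gamma(1))^2-\lambda(1-\lambda)d(\gamma(0),\gamma(1))^2.\tag{2}$$
We use the following standard facts (Bridson and Haefliger, 1999).

- The distance between two geodesics is convex, as is the distance from a geodesic to a convex set.
- Ultralimits of Hadamard spaces are Hadamard spaces.
- The union of the lines parallel to a given line is convex and splits as $\mathbb R\times Y$ (II.2.14).

The relation $\prec$ is transitive, and $Y\prec X$ implies $\tau(Y)\ge\tau(X)$. If $Y_k\prec X$ for all $k$, then every ultralimit $Y$ of rescalings of the $Y_k$ satisfies $Y\prec X$.

A finitely valued random point $y$ has a barycenter $\bar y$, the minimizer of $\mathbb E\,d(y,\cdot)^2$. By Sturm (2003),
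$$\mathbb E\,d(y,w)^2\ge\mathbb E\,d(y,\bar y)^2+d(\bar y,w)^2,\qquad d(\bar y,\bar y')\le\mathbb E\,d(y,y').\tag{3}$$

Let $(\mathcal F_t)$ be a filtration of finite $\sigma$-algebras, and let $x=(x_t)$ be adapted to it. For families $y=(y_t)$ of finitely valued random points, put
$$D(y,y')^2=\mathsf M_t\,\mathbb E\,d(y_t,y'_t)^2.$$
We use two choices of $\mathsf M$. In Appendix B it is the sum over $t\in\mathbb Z$, and families agree with $x$ for all but finitely many $t$. In Appendix C it is a Banach limit over $t\in\mathbb N$, and families stay at uniformly bounded distance from $x$.

Geodesics of families are taken pointwise. By averaging and Minkowski's inequality, (2) and the two convexity statements hold for the pseudometric $D$.

Fix an integer time step $h\ge1$, and let $(\sigma y)_t=y_{t+h}$. For $i\ge0$, let $C_i$ be the convex set of families in which each $y_t$ is $\mathcal F_{t+ih}$-measurable. Let $(P_iy)_t$ be the conditional barycenter of $y_t$ given $\mathcal F_{t+ih}$. Then $\sigma$ preserves $D$, we have $C_i\subset C_{i+1}$ and $\sigma P_i=P_{i+1}\sigma$, and (3) gives
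$$D(y,w)^2\ge D(y,P_iy)^2+D(P_iy,w)^2\qquad(w\in C_i).\tag{4}$$
In particular, $D(y,C_i)=D(y,P_iy)=D(\sigma y,C_{i+1})$.

## B Derivation of Trees from the Failure of Markov Convexity

An *$(n,\varepsilon)$-tree* is a map $B_n\to X$ with the following two properties, after a rescaling of $X$.

- Distances between ancestors and descendants are preserved up to an additive error $\varepsilon$.
- Two vertices at distances $i,j$ from their last common ancestor are sent at least $\sqrt{i^2+j^2}-\varepsilon$ apart.

Its distortion is at most $\sqrt2+O(\varepsilon)$.

A *finite process* is a random sequence $(x_t)_{t\in\mathbb Z}$ with finitely many trajectories, each constant for $t\le0$ and for large $t$. We use its natural filtration. For time step $h$, define its prediction error and its speed by
$$p(h)=D(\sigma x,C_0)/h,\qquad v(h)=D(x,\sigma x)/h.$$

**Claim 5.** *For all $n$ and $\varepsilon>0$, there is a power of two $N$ with the following property, where $\eta=N^{-6}$. If a finite process in a Hadamard space $X$ satisfies, for some $h$,*
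$$p(h)>0,\qquad p(Nh)\le(1+\eta)p(h),\qquad v(h)^2-v(Nh)^2\le\eta\,p(h)^2,\tag{5}$$
*then $X$ contains an $(n,\varepsilon)$-tree.*

**Proof.** Put $m=n+1$. Here $o(1)$ refers to $N\to\infty$ with $n$ fixed, uniformly in the space, the process and $h$. Write $x^i=\sigma^ix$, and rescale so that $D(x^1,C_0)=1$.

*Step 1: the prediction error is linear.* Let $\gamma:[0,N]\to$ families be the geodesic from $x^0$ to $x^N$. By (2) and the triangle inequality,
$$D(x^i,\gamma(i))^2\le i(N-i)\big(D(x^0,x^1)^2-D(x^0,x^N)^2/N^2\big)\le N^{-4}.$$
The function $D(\gamma(\cdot),C_0)$ is convex. It vanishes at 0, is at least $1-N^{-2}$ at 1, and is at most $(1+\eta)N$ at $N$. Hence
$$D(x^i,C_0)=i+O(1/N)\qquad(0\le i\le N).\tag{6}$$

*Step 2: removing the predictable motion.* Let $\hat\gamma$ be the geodesic from $x^0$ to $P_0x^N$, parametrized on $[0,N]$. It lies in $C_0$. Comparing it with $\gamma$ by convexity gives
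$$D(x^i,\hat\gamma(i))\le i+O(1/N).\tag{7}$$

Consider the convex function $\psi(r)=D(\hat\gamma(r+1),\sigma\hat\gamma(r))$ on $[0,N-1]$. By (7), $\psi(0)\le1+o(1)$. Both $\hat\gamma(N)$ and $\sigma\hat\gamma(N-1)$ belong to $C_1$ and lie within $N+o(1)$ of $x^N$. By (6), $D(x^N,C_1)=N-1+o(1)$. So (4) places both within $O(\sqrt N)$ of $P_1x^N$, and $\psi(N-1)=O(\sqrt N)$. Convexity now gives $\psi(r)\le1+o(1)$ for $0\le r\le m$.

Put $z^s=\sigma^s\hat\gamma(m-s)\in C_s$ for $0\le s\le m$, so that $z^m=x^m$. For $1\le s\le m$ we obtain
$$D(z^{s-1},z^s)\le1+o(1),\qquad D(z^s,C_{s-1})\ge1-o(1),\qquad D(z^0,z^m)\ge m-o(1).\tag{8}$$
The first distance equals $\psi(m-s)$. The second is at least $D(x^m,C_{s-1})-D(x^m,z^s)$, to which (6) and (7) apply. The third bound follows from (6).

*Step 3: selecting a tree.* For fixed $t$, write $\mathcal G_s=\mathcal F_{t+sh}$, $z_s=z^s_t$ and $\ell_s=d(z_{s-1},z_s)$. Let $V_s=\min_w\mathbb E[d(z_s,w)^2\mid\mathcal G_{s-1}]$, and define
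$$\Delta=\Big(m\sum_{s=1}^m\ell_s^2-d(z_0,z_m)^2\Big)+\sum_{s=1}^m\big(\mathbb E[\ell_s^2\mid\mathcal G_{s-1}]-V_s\big).$$
The first bracket is at least $\sum_{s<r}(\ell_s-\ell_r)^2$, and each of the remaining terms is nonnegative.

By (8), $\sum_t\mathbb E\Delta=o(1)$ and $\sum_t\mathbb E\ell_1^2=1+o(1)$. So there are a time $t$ and an atom of $\mathcal G_1$ on which $\ell_1>0$ and the conditional mean of $\Delta$ is $o(1)\ell_1^2$. This atom is our root. Rescale so that $\ell_1=1$ on it.

Suppose that we have selected an atom $A$ of $\mathcal G_s$ inside the root, with $s<m$ and $\mathbb E[\Delta\mid A]\le\alpha=o(1)$. Since $(\ell_{s+1}-1)^2\le\Delta$, we have $V_{s+1}\ge(1-\sqrt\alpha)^2-\alpha$ on $A$. Call an atom $A'\subset A$ of $\mathcal G_{s+1}$ *good* if $\mathbb E[\Delta\mid A']\le\sqrt\alpha$.

Sample two atoms of $\mathcal G_{s+1}$ independently, conditionally on $A$. Let $z,z'$ be their values of $z_{s+1}$, and $\ell,\ell'$ their values of $\ell_{s+1}$. By (3), $\mathbb E\,d(z,z')^2\ge2V_{s+1}$. The probability that one of the atoms is not good is at most $2\sqrt\alpha$. Since
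$$d(z,z')^2\le8+4(\ell-1)^2+4(\ell'-1)^2,$$
this event contributes at most $16\sqrt\alpha+8\alpha$ to the expectation. Hence some two good atoms have $d(z,z')\ge\sqrt2-o(1)$. Select them as the children of $A$.

After $n$ rounds we have a map $B_n\to X$, and $\Delta=o(1)$ on each leaf. Along each branch, therefore, $\ell_s=1+o(1)$ and $d(z_0,z_m)=m+o(1)$. It follows that $d(z_s,z_r)=|s-r|+o(1)$.

Finally, let $u,u'$ be the images of vertices at distances $i,j\ge1$ from their last common ancestor, whose image is $w$. By (2), the two children of $w$ lie within $o(1)$ of the points at fractions $1/i$ and $1/j$ along $[w,u]$ and $[w,u']$. By CAT(0) comparison, the comparison angle of $u,w,u'$ at $w$ is at least $\pi/2-o(1)$. Thus $d(u,u')^2\ge i^2+j^2-o(1)$. $\square$

**Claim 6.** *If a Hadamard space $X$ contains no $(n,\varepsilon)$-tree, then $\Pi(X)\le K(n,\varepsilon)$.*

**Proof.** One of the conditions in (5) fails for every finite process and every $h$. Since $v(Nh)\le v(h)$, in each case
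$$p(h)^2\le(1+\eta)^{-2}p(Nh)^2+\eta^{-1}\big(v(h)^2-v(Nh)^2\big).$$
For a fixed finite process, $p(h)^2\le v(h)^2=O(1/h)$, so $S=\sum_{k\ge0}p(2^k)^2$ is finite. Summing over $h=2^k$ and telescoping gives
$$\big(1-(1+\eta)^{-2}\big)S\le\eta^{-1}(\log_2N)\,v(1)^2.$$

To deduce (1), freeze the process before time 0 and after time $2^q$. By $L^2$ approximation, we may assume that the map from states to $X$ has finite range. If $w$ is a function of $(x_r)_{r\le s}$, then $(x_t,w)$ and $(\tilde x_t(s),w)$ have the same law. Hence $\mathbb E\,d(x_t,\tilde x_t(s))^2\le4\mathbb E\,d(x_t,w)^2$. The left side of (1) is thus at most $4S$, and the sum on the right is $v(1)^2$. $\square$

**Proof of the three alternatives in Theorem 1.** If $\Pi(X)=\infty$, Claim 6 gives $\tau(X)\le\sqrt2$.

Suppose that $\Pi(X)<\infty$. Let $T_{\mathbb R}$ be the tree $T$ with its edges filled in. Lee, Naor and Peres (2009) proved that $\Pi(\ell_2)<\infty$ and that $c_2(T)\asymp\Pi(T_{\mathbb R})$ (their Theorem 1.4).

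Take $F:T\to X$, normalized to be noncontracting and $K$-Lipschitz, and extend it geodesically over the edges. Let $G:T_{\mathbb R}\to\ell_2$ wrap each edge by arc length around a circle through 0, using mutually orthogonal planes. Then $G$ is 1-Lipschitz. If $u,u'$ have distances $a,a'$ from the vertex set, then
$$\|Gu-Gu'\|\gtrsim\min\{d(u,u'),a+a'\},\qquad d(Fu,Fu')\ge d(u,u')-2K(a+a').$$
Use the first bound when $a+a'\ge d(u,u')/(4K)$, and the second otherwise. This shows that $(F,KG):T_{\mathbb R}\to X\times\ell_2$ has distortion $O(K)$. Hence $c_2(T)\lesssim K(1+\Pi(X))$.

Since $c_2(B_n)\to\infty$, this also gives $\tau(X)=\infty$, so the alternatives are exclusive. $\square$

## C Splitting off a Line

It remains to prove the assertions about case (b). The main step is the following.

**Claim 7.** *If $X$ is a Hadamard space with $1<\tau(X)<\infty$, then there is a Hadamard space $Y$ with $\tau(Y)<\infty$ and $\mathbb R\times Y\prec X$.*

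**Proof.** We may replace $X$ by ultralimits of its rescalings, and this preserves $\tau>1$. By Appendix B, $X$ contains $(n,1/n)$-trees for all $n$. So we may assume that it contains a *straight tree*. By this we mean an infinite binary tree whose downward rays are unit-speed geodesics, and in which vertices at distances $i,j$ from their last common ancestor are at least $\sqrt{i^2+j^2}$ apart.

*Step 1: a transverse point at infinity.* Fix $n$ with $c_X(B_n)>1$. For a large integer $L$, place a random copy of $B_n$ in the straight tree, starting at the root. The two children of each placed vertex are the ends of random downward paths of length $L$. A fair coin decides which path starts to the left and which to the right, and all other steps are independent and uniform.

Every such copy is $L$-Lipschitz and contracts some pair by a definite factor. So there are $\delta>0$, independent of $L$, and a pair in $B_n$ whose expected image distance is at most $(i+j-\delta)L$. Here $i,j$ are the distances to the last common ancestor, and necessarily $i,j\ge1$.

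Condition on a suitable image $b$ of the second vertex. We obtain a downward walk $w_t$ from the image of the common ancestor, uniform after its first step, with
$$d(b,w_0)=jL,\qquad \mathbb E\,d(b,w_{iL})\le(i+j-\delta)L,\qquad d(b,w_t)\ge L.$$
Continue this walk indefinitely. By convexity, the increments $g_t=d(b,w_{t+1})-d(b,w_t)\in[-1,1]$ are nondecreasing.

Choose $t$ uniformly in $\{0,\dots,iL-1\}$, and put $\delta_0=\delta/(3n)$. Then $\mathbb E(1-g_t)\ge3\delta_0$, so $\mathbb P(g_t\le1-\delta_0)\ge\delta_0$. For fixed $M$, telescoping gives $\mathbb E(g_{t+M}-g_t)\le2M/L$. The maximum of this difference over all $2^M$ continuations from $w_{t+1}$ therefore has expectation at most $2^{M+1}M/L$.

For large $L$, we thus find a vertex $w_{t+1}$ with $g_t\le1-\delta_0$ such that all increments in the next $M$ levels lie in $[g_t,g_t+1/M]$. Let $M\to\infty$, and take the ultralimit based at these vertices. The points $b$ escape to an ideal point $\xi$, and the normalized distance functions converge to its Busemann function. We obtain a straight tree along whose rays this function is affine, with a common slope $-\cos\theta\le1-\delta_0$. In particular, $\theta<\pi$. Also $\theta>0$, since otherwise every ray would be the unique ray to $\xi$.

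For each downward ray, first variation shows that its initial angle with the ray to $\xi$ is $\theta$. The law of cosines and the definition of the Busemann function show that the limiting comparison angle at infinity is also $\theta$. When these two angles agree and are less than $\pi$, the rays bound a flat sector (Bridson and Haefliger, 1999, II.9.9).

*Step 2: a partly predictable direction.* Let $\omega$ be a uniformly random downward ray, and let $\mathcal F_t$ record its first $t$ steps. For $T,y\ge0$, let $x_t(T,y)$ be the point at distance $y$ from $\omega(t+T)$ on the ray to $\xi$. By flatness, each $x_t(\cdot)$ is an isometric embedding of the quadrant with the Euclidean norm
$$|(T,y)|^2=T^2+y^2+2Ty\cos\theta.$$

Use the Banach limit version of $D$, and put $\Phi(p)=D(x(p),C_0)$. This function is convex and 1-Lipschitz, and $\Phi(0,y)=0$. Two independent continuations of $\omega$ separate immediately with probability $1/2$. Their mean squared distance after $T$ steps is therefore at least $T^2$, so $\Phi(T,0)\ge T/2$ for integers $T$.

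As $h\to\infty$, the quotient $\Phi(hp)/h$ increases to a continuous sublinear function $\Phi_\infty(p)$. It vanishes on $\{T=0\}$, so it is nonincreasing in $y$. We can choose vectors $e=(1,y_0)$ and $e_0\ne0$ in the quadrant with
$$\kappa:=\Phi_\infty(e)>0,\qquad\Phi_\infty(e_0)=0,\qquad|e-e_0|\le|e_0|/2.\tag{9}$$
If $\Phi_\infty(1,y)>0$ for all $y$, take $e=(1,2)$ and $e_0=(0,2)$. Otherwise take $e_0=(1,y_1)$, where $y_1>0$ is the first zero, and take $y_0$ slightly below $y_1$.

*Step 3: long, nearly parallel segments.* Fix $m=2^q$. Let $N\to\infty$, and put $R=N^{1/4}$. Choose a time step $h$, divide distances by $h$, and from now on write $x(p)$ for $x(hp)$. Then
$$\sigma x(p)=x(p+(1,0)),\qquad D(x(p),C_0)\le\Phi_\infty(p).$$
Take $h=h(N)$ so large that this inequality is an equality up to $o(1)$ at the points $Re+(s,0)$, $0\le s\le m$.

Let $\gamma(r)=x(re)$. Let $\hat\gamma$ be the geodesic from $x(0)$ to $P_0\gamma(N)$, parametrized on $[0,N]$. With $a=D(\gamma(N),C_0)\le N\kappa$, inequality (4) applied to $\sigma\gamma(N)$ and $C_1$ gives
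$$D(\hat\gamma(N),\sigma\hat\gamma(N))^2\le(a+1)^2-a^2\le2N\kappa+1.$$
The initial points of $\hat\gamma$ and $\sigma\hat\gamma$ are pointwise at distance 1. Convexity therefore gives the pointwise bound
$$d(\hat\gamma(r),\sigma\hat\gamma(r))\le1+\zeta\qquad(0\le r\le2R),\tag{10}$$
where $\zeta=(2R/N)\,d(\hat\gamma(N),\sigma\hat\gamma(N))$ satisfies $\mathsf M\,\mathbb E\,\zeta^2=o(1)$.

The pointwise speed of $\hat\gamma$ is at most $|e|$. By (3) and (9), $P_0x(Ne)$ is pointwise within $N|e_0|/2$ of $P_0x(Ne_0)$. Moreover, $D(P_0x(Ne_0),x(Ne_0))=0$. Hence the speed is at least $|e_0|/4$, outside an event of averaged probability zero.

Put $z^s=\sigma^s\hat\gamma(R)\in C_s$. Convexity gives $D(\gamma(R),\hat\gamma(R))\le R\kappa$. Since $\Phi_\infty$ is nonincreasing in $y$,
$$D(z^s,C_0)\ge\Phi_\infty(R+s,Ry_0)-R\kappa-o(1)\ge s\kappa-o(1).\tag{11}$$
By shifting, the same bound holds for $D(z^{r+s},C_r)$.

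*Step 4: passing to parallel lines.* For fixed $t$, sample an atom of $\mathcal F_t$. Recursively, inside each sampled atom of $\mathcal F_{t+sh}$, sample two conditionally independent atoms of $\mathcal F_{t+(s+1)h}$. This produces a random map $F:B_m\to X$, whose value at level $s$ is $z^s_t$. Each value is the midpoint of a segment $(\sigma^s\hat\gamma([0,2R]))_t$.

Let $S(F)$ be the left side of (1) for the image of the downward random walk on $B_m$. Two walks forked at a given level choose different children with probability $1/2$. In that case their images are conditionally independent continuations of the process. Use (11) for the terms with $k<q$ and time at least $2^k$. There are at least $m/2$ such times for each $k$, so
$$\mathsf M\,\mathbb E\,S(F)\ge\kappa^2qm/4-o(1).$$

Call a sample *regular* if $\zeta\le1$ on every edge and the root segment has speed at least $|e_0|/4$. Irregular samples have averaged probability $o(1)$. By (10), $S(F)$ is at most a constant depending on $m$ times $\sum_{\text{edges}}(1+\zeta)^2$. So irregular samples contribute $o(1)$ to its mean. We can therefore choose a regular sample with $S(F)\ge\kappa^2qm/4-o(1)$. For this sample, the sum on the right of (1) is at most $4m$.

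Take the ultralimit as $N\to\infty$, based at the image of the root. The segments become complete geodesic lines at bounded distance from one another. The limit of $F$ thus takes values in a product $\mathbb R\times Y_m\prec X$, and
$$\Pi(\mathbb R\times Y_m)^2\ge\kappa^2q/16.$$
We may take $Y_m$ complete. Since $\kappa$ does not depend on $m$, it follows that $\Pi(Y_m)\to\infty$.

By Claim 6, for each $n$ some $Y_m$ contains an $(n,1/n)$-tree. Rescale these spaces, and take their ultralimit $Y$ based at the roots. Then $\tau(Y)\le\sqrt2$ and $\mathbb R\times Y\prec X$. $\square$

**Proof of the assertions in Theorem 1(b).** The space $Y$ of Claim 7 satisfies $Y\prec X$, so again $1<\tau(Y)<\infty$. Iterating gives $\mathbb R^k\prec X$ for all $k$, that is, $\ell_2\prec X$.

Suppose that $X$ has dimension at most $d$. By Caprace and Lytchak (2010, Theorem 1.3), every bounded subset has circumradius at most $\sqrt{d/(2d+2)}$ times its diameter. For finite sets, this inequality passes to ultralimits of rescalings, and then to closed convex subsets by nearest-point projection. Since $\mathbb R^{d+1}\prec X$, some such subset is isometric to $\mathbb R^{d+1}$. Its regular simplex violates the inequality. This proves the assertions, and Corollary 2 follows. $\square$

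## D Optimality of the Constant $\sqrt2$

We use a cube complex of order ideals, as studied by Ardila, Owen and Sullivant (2012). Let $X_0$ be a point. Attach a unit interval to the base point of $X_{m-1}$, make its free end the new base point, and let $X_m$ be the product of two copies of the result. Gluing at a point and taking products preserve the Hadamard property.

The points of $X_m$ correspond to the closed connected subsets of the filled tree $(B_m)_{\mathbb R}$ that contain the root. For a Borel subset $A$ of this tree and an edge $e$, define recursively
$$\nu_e(A)=|A\cap e|+\Big(\sum_{e'\text{ child of }e}\nu_{e'}(A)^2\Big)^{1/2},\qquad \nu(A)=\Big(\sum_{e\text{ at the root}}\nu_e(A)^2\Big)^{1/2}.$$
Call two sets *incomparable* if no point of one is an ancestor of, or equal to, a point of the other. Induction on $m$ gives three facts:

- $\nu$ is monotone and subadditive.
- $\nu^2$ is additive on incomparable sets.
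- $d(x,z)^2=\nu(x\triangle z)^2=\nu(x\setminus z)^2+\nu(z\setminus x)^2$.

Let $X$ be the completion of the increasing union of the $X_m$. Sending each vertex to its path from the root gives the distances $\sqrt{i^2+j^2}$. Hence $\tau(X)\le\sqrt2$.

**Claim 8.** *Uniformly in $m$, if points of $X_m$ satisfy*
$$d(x,y),\ d(y,z),\ d(y,z')\le1+o(1),\qquad d(x,z),\ d(x,z')\ge2-o(1),$$
*then $d(z,z')\le\sqrt2+o(1)$.*

**Proof.** Write $y\setminus z'=U\cup W$, where $U=y\setminus(x\cup z')$ and $W=(x\cap y)\setminus z'$. The subtree $y\setminus U$ is at least as close as $y$ to both $x$ and $z'$. By (2), both subtrees lie within $o(1)$ of the midpoint of $x$ and $z'$. Hence $\nu(U)=o(1)$.

Split $z\setminus y=A\cup A'$, where $A$ consists of the points with an ancestor in $W$. Comparable points outside $y$ have the same ancestors in $y$, so $A$ and $A'$ are incomparable. The set $A$ is also incomparable with $(y\setminus x)\setminus U\subset z'\setminus x$. Otherwise one point would have ancestors in both $x\setminus z'$ and $z'\setminus x$, which is impossible. Therefore
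$$\nu(z\setminus x)\le\nu(U)+\sqrt{\big(\nu(y\setminus x)+\nu(A')\big)^2+\nu(A)^2}.$$
Together with $\nu(x\setminus z)\le\nu(x\setminus y)+\nu(y\setminus z)$, this gives $d(x,z)\le|a+b|+o(1)$ for the vectors
$$a=\big(\nu(y\setminus x),\nu(x\setminus y),0\big),\qquad b=\big(\nu(A'),\nu(y\setminus z),\nu(A)\big).$$
Their norms are $d(x,y)$ and $d(y,z)$. The parallelogram identity gives $|a-b|=o(1)$, so $\nu(A)=o(1)$.

Now $z\setminus z'\subset A\cup A'\cup U\cup W$, and $A'$ and $W$ are incomparable. Thus
$$\nu(z\setminus z')^2\le\nu(z\setminus y)^2+\nu(y\setminus z')^2+o(1).$$
Exchanging $z$ and $z'$ and adding gives $d(z,z')^2\le d(y,z)^2+d(y,z')^2+o(1)$. $\square$

We now use Matoušek's fork argument, in the form of Mendel and Naor (2013, Theorem 1.14). Fix $K$ and $\delta>0$, and let $n$ be large enough. For every embedding $F$ of $B_n$ with distortion at most $K$, there is $\phi:B_2\to B_n$ of distortion at most $1+\delta$ such that $F\circ\phi$ preserves ancestor–descendant distances, up to a common scale and a factor $1+\delta$.

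Apply Claim 8 to the images of the root of $B_2$, one child, and its two children. By density, the claim also holds in $X$. As $\delta\to0$, the ratio $d(z,z')/d(y,z)$ is at most $\sqrt2+o(1)$, while the corresponding ratio in $B_n$ is $2+o(1)$. Hence $\tau(X)=\sqrt2$. This completes the proof of Theorem 1. $\square$

## E Derivation of the Euclidean Distortion of a Cone

Let $\Gamma$ be the classical Gaussian map from Hilbert space to the unit sphere of a Hilbert space, with $\langle\Gamma(u),\Gamma(v)\rangle=e^{-\|u-v\|^2/2}$.

**Proof of Theorem 3.** For $\theta\ge0$,
$$1-e^{-\theta^2/2}\le1-\cos\min(\theta,\pi)\le3(1-e^{-\theta^2/6}).\tag{12}$$
The first inequality follows by integrating $\tan\theta\ge\theta$ on $[0,\pi/2)$, and it is immediate beyond that range. For the second, note that
$$\Big(\frac\theta3-\frac{\sin\theta}{2+\cos\theta}\Big)'=\frac{(1-\cos\theta)^2}{3(2+\cos\theta)^2}\ge0.$$
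Integrating twice gives $(2+\cos\theta)/3\ge e^{-\theta^2/6}$. The range $\theta>\pi$ follows by monotonicity.

Let $K>\max\{\sqrt3,c_2(Z)\}$, and write $\theta=\pi d_Z(x,y)/\beta$. Choose a map $g$ into Hilbert space such that $q=\|g(x)-g(y)\|^2$ satisfies $q\le\theta^2\le K^2q$. By (12) and concavity,
$$1-e^{-q/2}\le1-\cos\min(\theta,\pi)\le3(1-e^{-K^2q/6})\le K^2(1-e^{-q/2}).$$
The map $(x,s)\mapsto\beta s\,\Gamma(g(x))$ has squared distances $\beta^2[(s-t)^2+2st(1-e^{-q/2})]$, so its distortion is at most $K$. The last assertion follows by induction, since the Euclidean distortion of a product is the maximum over its factors. $\square$

**Proof of Theorem 4.** Write $r=d_Z(x,y)$. Considering the lowest height $w\le\min(s,t)$ reached by a path gives
$$\inf_w\max\{s+t-2w,\ f(w)r\}\le d\big((s,x),(t,y)\big)\le\inf_w\{s+t-2w+f(w)r\}.\tag{13}$$

**(a)** Assume that $\Lambda=\Lambda(f)$ is finite. We use the standard passage from a Carleson family of intervals to sets of bounded overlap.

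For each doubling dyadic interval $Q\subset H$, let $E_Q$ consist of the points of $Q$ that lie in at most $2\Lambda$ doubling members of $\mathcal D(Q)$. Markov's inequality gives $|E_Q|\ge|Q|/2$. Almost every point belongs to at most $2\Lambda$ of the sets $E_Q$, as one sees by considering the largest interval in any finite collection of them.

Put $f_0=\inf f$. For each integer $j$ with $2^j>f_0$, let $S_j=\{2^j\le f<2^{j+1}\}$. Let $\mathcal E_j$ be the family consisting of $S_j$ and the sets $E_Q$ for which the left endpoint of $Q$ lies in $S_j$. Define
$$\rho_j(t)^2=\sum_{E\in\mathcal E_j}|E\cap(-\infty,t]|^2.$$
Then $\rho_j(t)=0$ when $f(t)<2^j$, and bounded overlap gives
$$\sum_j|\rho_j(t)-\rho_j(s)|^2\le(2\Lambda+1)|t-s|^2.\tag{14}$$

If $f(u)=2^j$ and $u<t$, then $[u,t]$ contains a dyadic interval $Q$ with $|Q|\ge(t-u)/4$. Either $Q$ is doubling, or it meets at most two of the sets $S_i$. In both cases,
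$$\sum_{i\ge j}\rho_i(t)^2\ge(t-u)^2/64.\tag{15}$$

Let $\chi_i(\rho)$ be the distance from $\rho$ to $\mathbb R\setminus(2^{i-1},2^{i+1})$, and put $\Psi(\rho,v)=\bigoplus_{i\in\mathbb Z}\chi_i(\rho)\Gamma(2^{-i}v)$. At most two summands are nonzero, and $\sum_i\chi_i(\rho)^2\asymp\rho^2$. Hence $\Psi$ is 2-Lipschitz in $\rho\ge0$, and
$$\|\Psi(\rho,v)-\Psi(\rho,v')\|\asymp\min\{\rho,\|v-v'\|\}.$$

Take a noncontracting $K$-Lipschitz map $g$ from $Z$ to Hilbert space, and set
$$F(t,x)=f_0g(x)\oplus\bigoplus_j\Psi\big(\rho_j(t),2^jg(x)\big),$$
subtracting from each summand its value at a fixed point. By (14), $F$ is $O(\sqrt{1+\Lambda})$-Lipschitz in $t$. At height $t$, it is $O(Kf(t))$-Lipschitz in $x$, because only indices with $2^j\le f(t)$ contribute. By (13), $F$ is $L$-Lipschitz for some $L\asymp K+\sqrt\Lambda$.

For $x\ne y$, let $\delta=d((t,x),(t,y))\le f(t)r$, and choose $j$ with $\delta/4<2^jr\le\delta/2$. If $2^j\le f_0$, the first summand separates the two points by at least $\delta/4$. Otherwise $f(u)=2^j$ for some $u<t$, and (13) gives $t-u\ge\delta/4$. Then (15) yields
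$$\|F(t,x)-F(t,y)\|^2\gtrsim\sum_{i\ge j}\min\{\rho_i(t),\delta/4\}^2\gtrsim\delta^2.$$

Finally, append the coordinate $Lt$. The images of $(s,x)$ and $(t,y)$ are then at distance at least $\max\{L|s-t|,\ c\delta-L|s-t|\}$, where $c>0$ is universal. This is $\gtrsim|s-t|+\delta$, which proves (a).

**(b)** Only the lower bound remains. Define $\Lambda_M$ like $\Lambda$, using the intervals whose ratio $f(b)/f(a)$ is at least $M\ge2$. An interval of ratio less than $M$ has at most $\log_2M$ doubling subintervals in each generation. Summing over the maximal such members of $\mathcal D(I)$ gives
$$\Lambda\le\Lambda_M+2\log_2M.\tag{16}$$

Let $F$ be a noncontracting $K$-Lipschitz map of the cone into Hilbert space. Restrict the base to a line, fix $I$, and put $M=6K$. Write
$$\Delta_{t,h}(x)=\|F(t+h,x)-2F(t,x)+F(t-h,x)\|.$$
Plancherel's theorem, applied to the derivative of $F(\cdot,x)$ restricted to $I$, gives
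$$\iint_{h>0,\ [t-h,t+h]\subset I}\Delta_{t,h}(x)^2\,\frac{dt\,dh}{h^3}\lesssim K^2|I|.\tag{17}$$

Suppose that $Q=[a,a+\ell]\in\mathcal D(I)$ has ratio at least $M$ and that $[a-5\ell,a+4\ell]\subset I$. The second condition discards intervals of total length $O(|I|)$. Put $r=\ell/f(a+\ell)$. By (13), the vertical lines over $x$ and $x+r$ are at most $\ell/M$ apart at heights up to $a$, and at least $\ell$ apart from height $a+2\ell$ on. Thus
$$\Delta_{t,h}(x)+\Delta_{t,h}(x+r)\ge\ell/2\qquad\text{for }(t,h)\in[a-\ell,a]\times[3\ell,4\ell].$$
These rectangles have disjoint interiors. Take finitely many such $Q$, average (17) over $x\in[0,R]$, and let $R\to\infty$. We obtain $\sum_Q|Q|\lesssim K^2|I|$. Hence $\Lambda_M\lesssim K^2$, and (16) gives $\Lambda\lesssim K^2$.

**(c)** By (16), $\Lambda_4=\infty$. For every $q$, some interval has all of its $2^q$ equal parts of ratio at least 4. Otherwise the total length of the intervals of ratio at least 4 would shrink by a factor $1-2^{-q}$ every $q$ generations, which would give $\Lambda_4\le q2^q$.

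So for all $n$ and $m$ there are heights $t_i=t_0+i\ell$, $0\le i\le nm$, with $f(t_{i+1})\ge4f(t_i)$. Send the vertex $(\epsilon_1,\dots,\epsilon_s)\in\{0,1\}^s$ of $B_n$ to
$$\Big(t_{sm},\ \sum_{i=1}^s\frac{\epsilon_i\,\ell}{f(t_{(i-1)m})}\Big).$$
Each edge has length at most $(m+1)\ell$. An ancestor and a descendant at tree distance $k$ are at least $km\ell$ apart.

Any other pair, with last common ancestor at depth $p$, has base distance at least $\ell/(2f(t_{pm}))$. Let $k$ be its tree distance, and apply the lower bound in (13). If $w\le t_{pm}+\lceil\sqrt m\rceil\ell$, the first term is at least $(km-2\lceil\sqrt m\rceil)\ell$. Otherwise the second term is at least $4^{\sqrt m}\ell/2$, which exceeds $2nm\ell$ for large $m$. The distortion therefore tends to 1 as $m\to\infty$. $\square$
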